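# Given Unlabeled Data, Polylogarithmically Many Labels Suffice for Monotone Aggregation of Lipschitz Detectors That Share a Gaussian Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor combines M detectors to accept, flag, or defer each reference, and seeks the fewest deferrals under false-positive and false-negative constraints. We ask how many labels it needs to come within ε of the best monotone aggregator. We assume that each detector reports a nondecreasing transform of an arbitrary 1-Lipschitz function of a latent Gaussian vector of any dimension, and that one latent direction raises all these functions at rate at least 1/√m. If the law of the outputs is known, the minimax number of labels is $(\log M)^{\Theta(m/\varepsilon^2)}$ as M grows, for fixed m ≥ 4, fixed small ε, equal tolerances below 1/2, and class probabilities bounded below. For outputs with boundedly many values, quasi-polynomially many unlabeled references can replace knowledge of the law. Without unlabeled data, superpolynomially many labels are needed in the worst case, and selecting a few detectors can be useless. The main tool is a dimension-free entropy theorem: if the gradients of an $L^2$-bounded family of functions on Gaussian space have small Gaussian width at each single point, then the low-degree parts of the whole family have small metric entropy. The constants are large and the procedure is not computationally efficient.

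## 1 Introduction

Detectors of fabricated references often disagree, and an auditor must decide how to combine them. Anonymous (2027) shows that any aggregated score can be calibrated to control both error rates, so that the score determines only how many references are deferred to a human. The deferral bound in that work contains an aggregation regret, which is not bounded for any learner. Its analysis of dependence concerns linear scores of Gaussian evidence, where correlation ρ limits M exchangeable detectors to the value of $M/(1+(M-1)\rho)$ independent ones.

Real detectors are nonlinear and depend on each other in unknown ways. A natural benchmark is the best *monotone* aggregator, for which more evidence from a detector never lowers suspicion. This class is very large. Its VC dimension is exponential in M, and even for independent binary outputs, learning a monotone function takes $2^{\Omega(\sqrt M)}$ labels (Blais et al., 2015). This leaves two questions:

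**Q1.** How many labels are needed to match the best monotone aggregator of a correlated pool, without a parametric model for the dependence?

**Q2.** Can this be done by selecting a few detectors, or from the labeled references alone?

We answer both for Lipschitz detectors that share a latent Gaussian factor (Section 2). The asymptotic statements below let M grow with the other parameters fixed.

- **Few labels** (Section 3). Given the law of the outputs, $(\log M)^{O(m/\varepsilon^2)}$ labels give a certified rule with excess deferral at most ε. For finitely many output values, $\exp(O(\log^3M))$ unlabeled references can replace the law.
- **Entropy from pointwise gradients** (Section 4). Under such a law there are few essentially different monotone aggregators. This follows from Theorem 2, a general result on families of functions on Gaussian space.
- **Limits** (Section 5). For equal tolerances below 1/2, m ≥ 4, and small ε, the exponent $m/\varepsilon^2$ is optimal up to a constant. An unknown law requires $\exp(\Omega(\log^2M))$ references in total, and a good rule may have to read $M^{1-o(1)}$ detectors.

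## 2 Problem setup

Let $(X,Y)\sim P$, where $X\in\mathbb R^M$ collects the outputs of $M\ge2$ detectors and $Y=1$ marks a hallucinated reference. A rule $\psi=(\psi_0,\psi_1)$ accepts (VAL) with probability $\psi_0(X)$, flags (HAL) with probability $\psi_1(X)$, and otherwise defers (DEF). Its deferral rate is $U(\psi)$. It is *feasible* if
$$P(\mathrm{HAL}\mid Y=0)\le\alpha_{\rm FP},\qquad P(\mathrm{VAL}\mid Y=1)\le\alpha_{\rm FN}.$$

A rule is *monotone* if $\psi_1$ and $1-\psi_0$ are nondecreasing in every coordinate. Let $U^\star_{\rm mon}$ be the infimum of U over feasible monotone rules. When the posterior is monotone, this is the optimum over all rules (Anonymous, 2027, Proposition 2). An *up-set* is a Borel set with a nondecreasing indicator. We write $\alpha=\min(\alpha_{\rm FP},\alpha_{\rm FN})$ and $L=\log(2M)$.

**The detector model.** Let $\mathcal G(M,m)$ be the set of laws of
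$$X_i=\varphi_i(Z_i),\qquad Z_i=g_i(x),\qquad x\sim N(0,I_D),$$
where D is arbitrary, each $\varphi_i$ is nondecreasing, and:

1. each $g_i:\mathbb R^D\to\mathbb R$ is 1-Lipschitz;
2. some unit vector u satisfies $g_i(x+tu)\ge g_i(x)+t/\sqrt m$ for all $i$, $x$, and $t\ge0$.

The auditor observes neither x nor Z. The maps $\varphi_i$ may be discontinuous, which allows binary and three-way verdicts.

Fix $\pi_*\in(0,1/2)$. Let $\mathcal P(M,m)$ be the set of P whose class probabilities are at least $\pi_*$ and whose marginal $P_X$ is a mixture of two members of $\mathcal G(M,m)$. The model may therefore hold marginally or within each class. The law of Y given X is otherwise unrestricted.

For example, equicorrelated Gaussian evidence has $m=M/(1+(M-1)\rho)\le1/\rho$, so m generalizes the effective number of detectors. The upper bounds use condition 2 only through
$$P(Z+r\mathbf 1\in A)\le P(Z\in A)+r\sqrt m\qquad\text{for all up-sets }A\text{ and }r>0.\tag{1}$$
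This holds because $g(x)+r\mathbf 1\le g(x+r\sqrt m\,u)$, and this shift moves the law of x by at most $r\sqrt m$ in total variation.

Feasibility is equivalent to $c_0\le0$ and $c_1\le0$, where
$$c_0(\psi)=\mathbb E[(1-Y)(\psi_1(X)-\alpha_{\rm FP})],\qquad c_1(\psi)=\mathbb E[Y(\psi_0(X)-\alpha_{\rm FN})].$$

**Algorithm 1** Certified aggregation over a list of up-sets

**Require:** n i.i.d. labeled references, tolerances, and $\varepsilon,\delta\in(0,1)$

1. Set $\zeta=\alpha\pi_*\varepsilon/16$. Let ν be $P_X$ if it is known. Otherwise estimate it from independent unlabeled references (Section A.4).
2. Take a maximal list $\mathcal A$ of up-sets with $\nu(A\triangle A')>\zeta$ for all distinct members.
3. For $A,A'\in\mathcal A$, let $h_{A,A'}$ flag on A, defer on $A'\setminus A$, and accept elsewhere.
4. Set $\tau=\sqrt{\log(24|\mathcal A|^2/\delta)/(2n)}$. Consider the mixtures of these rules and the always-defer rule whose empirical $c_0$ and $c_1$ are at most $-\tau$.
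5. **Return** the mixture with the least empirical deferral, or always defer if there is none.

## 3 Labels: how many does aggregation need?

Theorem 1 states the guarantee, and Section A.4 contains the proof.

**Theorem 1 (Polylogarithmic label complexity).** *Let $d=\lceil C_0m/(\alpha\pi_*\varepsilon)^2\rceil$, where $C_0$ is a universal constant. There is a constant C, depending only on $m,\alpha,\pi_*,\varepsilon$, such that each of the following holds with probability at least $1-\delta$.*

*(a) (validity) For every P and every finite list $\mathcal A$ chosen independently of the labeled sample, the returned rule $\hat\psi$ is feasible.*

*(b) (known output law) If $P\in\mathcal P(M,m)$, $\nu=P_X$, and*
$$n\ge C\big(L^d+\log(1/\delta)\big),$$
*then $\hat\psi$ is feasible and $U(\hat\psi)\le U^\star_{\rm mon}+\varepsilon$.*

*(c) (unknown output law) If the outputs lie in $\{1,\dots,B\}$, then (b) also holds with ν estimated from*
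$$n_u\ge\exp(CL^3)+CM^2\log B+C\log(1/\delta)$$
*i.i.d. unlabeled references.*

No bound depends on the latent dimension D. The model is needed only for efficiency, so a wrong model cannot break the error guarantee.

## 4 Entropy: why are there so few different aggregators?

For $K\subset\mathbb R^D$, let $\omega(K)=\mathbb E\sup_{v\in K}|\langle v,\xi\rangle|$, with $\xi\sim N(0,I_D)$, be its Gaussian width. Norms of functions are taken in $L^2(N(0,I_D))$. We write $f^{=k}$ and $f^{\le d}$ for the Hermite projections of f on degree k and on degrees at most d.

**Theorem 2 (Pointwise gradients control global entropy).** *Let $\mathcal F$ be a family of Lipschitz functions on $\mathbb R^D$ with $\|f\|\le1$, and let $w\ge1$. Suppose that every finite subfamily $\mathcal F'$ satisfies*
$$\omega\big(\{\nabla f(x):f\in\mathcal F'\}\big)\le w\qquad\text{for almost every }x.$$
*Then for all $d\ge1$ and $\varepsilon>0$, the set $\{f^{\le d}:f\in\mathcal F\}$ can be partitioned into at most $\exp(Cw^{2d})$ sets of diameter at most ε. The constant C depends only on d and ε.*

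For 1-Lipschitz functions of s fixed variables, one can take $w^2=s$, and the bound amounts to counting about $s^d$ Hermite coefficients. Theorem 2 gives the same count when the set of gradients rotates arbitrarily with x and no small set of relevant directions exists.

The proof in Section A.1 views $f^{=k}$ as a tensor with k arguments. When all arguments but one are fixed at Gaussian vectors, the resulting vectors lie close to a set of width O(w). That last argument can therefore be compressed to $O(w^2)$ random coordinates. Compressing the arguments one at a time leaves $O(w^{2k})$ numbers.

At a given point, the gradient of a sup-norm Lipschitz aggregator is a bounded combination of only M detector gradients, so $w^2=O(\log M)$. Section A.2 deduces the following.

**Corollary 3 (Entropy of aggregators).** *Let $\varepsilon,\zeta\in(0,1)$.*

*(a) For any 1-Lipschitz $g_1,\dots,g_M$, consider all functions $F(g_1,\dots,g_M)$, where $F:\mathbb R^M\to[0,1]$ is 1-Lipschitz in the sup norm. They can be partitioned into at most $\exp(C_\varepsilon L^{\lceil9/\varepsilon^2\rceil})$ sets of diameter at most ε.*

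*(b) For $\mu\in\mathcal G(M,m)$, the up-sets can be partitioned into at most $\exp(C_{m,\zeta}L^{\lceil625m/\zeta^2\rceil})$ classes, with $\mu(A\triangle A')\le\zeta$ within each class.*

To build the list from unlabeled data, we estimate $P_X$ in the distance
$$\|\mu-\nu\|_\uparrow=\sup_{A\text{ up-set}}|\mu(A)-\nu(A)|.$$
Unions and intersections of up-sets are up-sets, so
$$|\mu(A\triangle A')-\nu(A\triangle A')|\le2\|\mu-\nu\|_\uparrow.\tag{2}$$
Section A.3 shows that the model is small in this distance, although its latent dimension is unbounded.

**Proposition 4 (Entropy of output laws).** *For $\zeta\in(0,1)$, the laws in $\mathcal G(M,m)$ supported on $\{1,\dots,B\}^M$ can be partitioned into J sets of $\|\cdot\|_\uparrow$-diameter at most ζ, where*
$$\log J\le\exp(CL^3)+CM^2\log B$$
*and C depends only on m and ζ.*

## 5 Limits: can we use fewer labels, references, or detectors?

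A procedure *succeeds* on P if, with probability at least 2/3, it returns a feasible rule with $U\le U^\star_{\rm mon}+\varepsilon$. Section A.5 proves the following.

**Theorem 5 (Lower bounds).** *Let $\alpha_{\rm FP}=\alpha_{\rm FN}=\alpha<1/2$ and $m\ge4$, and restrict $\mathcal P(M,m)$ to binary outputs. There is $c=c(\alpha)>0$ such that the following hold for every fixed $\varepsilon\le c$ and all sufficiently large M.*

*(a) (labels) A procedure that succeeds on every $P\in\mathcal P(M,m)$ needs at least $(\log M)^{cm/\varepsilon^2}$ labels, even if it knows $P_X$ and chooses which references to label.*

*(b) (references) If such a procedure learns about P only from i.i.d. references, it needs at least $\exp(c\log^2M)$ of them, even if all are labeled.*

*(c) (detectors) There are laws in $\mathcal P(M,m)$ with $U^\star_{\rm mon}=o(1)$ on which, for each fixed $\gamma>0$, every feasible rule that adaptively reads at most $M^{1-\gamma}$ detectors has $U\ge1-2\alpha-o(1)$.*

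A rule that reads no detector already attains $U=1-2\alpha$, so selection gains nothing in part (c). The saving in Theorem 1 thus cannot come from a small subset of detectors. By part (b), it also cannot come from the labeled sample alone: unlabeled references reduce the worst-case number of labels from superpolynomial to polylogarithmic in M.

## 6 Related work

**Deferral with class-specific errors.** The optimal rule is due to Lei (2014) and Sadinle et al. (2019). Kalan et al. (2026) give minimax rates in terms of VC dimension, which is exponential in M for our benchmark. Steps 4 and 5 of Algorithm 1 follow their use of constrained empirical minimization and randomized abstention. Learning from a cover under a known marginal goes back to Benedek and Itai (1991), and Golovnev et al. (2019) prove earlier separations between learning with and without unlabeled data.

**Correlated judges.** Kohli (2026) measures a small effective number of votes in panels of language models. Li (2026) finds that calibrating a full panel can beat selecting from it, and Balasubramanian et al. (2026) model the dependence with Ising laws.

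**Monotone functions and juntas.** Bshouty and Tamon (1996) learn monotone functions under product laws from $2^{\tilde O(\sqrt M/\varepsilon)}$ examples. Klivans et al. (2008) bound Hermite tails by Gaussian surface area, as we do in Corollary 3(b). Counting coefficients then gives $D^{O(m/\varepsilon^2)}$, and Theorem 2 replaces D by $\log M$. Under product measures, functions of small influence and sup-norm Lipschitz functions are close to functions of few coordinates (Friedgut, 1998; Austin, 2013), and Biau (2026) applies the first fact to estimation. De et al. (2024) sparsify suprema of linear forms of a Gaussian vector. Theorem 5(c) rules out a reduction to few coordinates in our model.

**Gradients and dimension reduction.** Eldan (2018) studies the width of the gradients of one function over all points. We use the width of the gradients of all functions at one point. The algebraic precursor of Theorem 2 is variable reduction for polynomials with a low-rank Jacobian (Dvir et al., 2009; Beecken et al., 2013). Its proof uses Gordon's (1988) dimension reduction, modewise sketches (Iwen et al., 2021), and Pisier's device of approximating a Hermite projection by noise operators. Proposition 4 uses the random restriction of Ghazi et al. (2018), analyzed here uniformly over test functions.

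## 7 Discussion and limitations

In the Gaussian model of Anonymous (2027), a shared factor limits what combining detectors can gain. In the much wider model studied here, it also limits the number of labels that combining costs.

The results describe growth in M. The constants are far too large to give useful numbers for a dozen detectors, and constructing the list $\mathcal A$ is not efficient. The efficiency guarantee needs the Lipschitz and shared-factor assumptions, and it compares only with monotone rules. For boundedly many output values, the number of references needed is located only between $\exp(c\log^2M)$ and $\exp(C\log^3M)$.

## A Proofs

Throughout, $|\cdot|$ is the Euclidean norm and tensors carry the Frobenius norm. We use $\mathbb E\max_{i\le M}|\xi_i|\le\sqrt{2L}$ for centered sub-Gaussian variables with variance proxy one. The noise operator is $O_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}\,x')$, with $x'$ standard Gaussian. It multiplies $f^{=k}$ by $\rho^k$.

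### A.1 Proof of Theorem 2

Let G be an $N\times D$ standard Gaussian matrix and $K\subset\mathbb R^D$ a bounded set. Put
$$\operatorname{dev}(G,K)=\sup_{v\in K}\big||v|-|Gv|/\sqrt N\big|.$$
The matrix deviation inequality (Liaw et al., 2017) states that $\mathbb E\operatorname{dev}(G,K)\le C\omega(K)/\sqrt N$, with C universal. As a function of G, the deviation is Lipschitz with constant $\sup_K|v|/\sqrt N\le2\omega(K)/\sqrt N$. The Gaussian Poincaré inequality therefore gives
$$\big(\mathbb E\operatorname{dev}(G,K)^2\big)^{1/2}\le C_1\,\omega(K)/\sqrt N.\tag{3}$$

For a tensor S of order k, let $S(y_{-j})\in\mathbb R^D$ be its contraction with vectors $y_l$ in all arguments $l\ne j$.

**Lemma 6.** *Let $\varepsilon\in(0,1]$, $\eta=\varepsilon/(256k)$, and $w_1\ge1$. Let $(S_\theta)_{\theta\in\Theta}$ be finitely many tensors of order k and norm at most one, at pairwise distance at least ε. Suppose that for each j there are measurable maps $v_{\theta,j}$ such that*

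*(i) $\mathbb E|S_\theta(y_{-j})-v_{\theta,j}(y_{-j})|^2\le\eta^2$ for every θ, where the $y_l$ are independent standard Gaussians;*

*(ii) $\omega(\{v_{\theta,j}(y_{-j}):\theta\in\Theta\})\le w_1$ for every $y_{-j}$.*

*Then $|\Theta|\le2(17/\varepsilon)^{N^k}$, where $N=\lceil(32C_1kw_1/\varepsilon)^2\rceil$.*

*Proof.* Draw independent $N\times D$ standard Gaussian matrices $G_1,\dots,G_k$. For $0\le j\le k$, let $\|S\|_j^2$ be the average of $S(y_1,\dots,y_k)^2$ over independent $y_l$, where $y_l$ is a uniform row of $G_l$ for $l\le j$ and a standard Gaussian for $l>j$. Then $\|S\|_0=\|S\|$. Also, $\|S\|_k$ is the Euclidean norm of a linear image of S in $\mathbb R^{N^k}$, and $\mathbb E\|S\|_k^2=\|S\|^2$.

Let $\mu_j$ be the law of $y_{-j}$ in the average defining $\|\cdot\|_j$, and put $\Gamma_j=G_j/\sqrt N$. Averaging over $y_j$ first gives
$$\|S\|_{j-1}=\|S(y_{-j})\|_{L^2(\mu_j)},\qquad\|S\|_j=\|\Gamma_jS(y_{-j})\|_{L^2(\mu_j)}.$$
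Let $r_{\theta,j}=S_\theta(y_{-j})-v_{\theta,j}(y_{-j})$, and let $K_j(y_{-j})$ be the set of differences of the vectors in (ii). Define
$$e_\theta=\sum_j\Big(\|r_{\theta,j}\|_{L^2(\mu_j)}+\|\Gamma_jr_{\theta,j}\|_{L^2(\mu_j)}\Big),\qquad\Delta=\sum_j\|\operatorname{dev}(G_j,K_j(y_{-j}))\|_{L^2(\mu_j)}.$$
For $a=(S_\theta-S_{\theta'})(y_{-j})$, the triangle inequality gives
$$|a|\le|\Gamma_ja|+\operatorname{dev}(G_j,K_j(y_{-j}))+|r_{\theta,j}|+|\Gamma_jr_{\theta,j}|+|r_{\theta',j}|+|\Gamma_jr_{\theta',j}|.$$
Take $L^2(\mu_j)$ norms and sum over j. For all pairs simultaneously,
$$\|S_\theta-S_{\theta'}\|\le\|S_\theta-S_{\theta'}\|_k+\Delta+e_\theta+e_{\theta'}.\tag{4}$$

The random measure $\mu_j$ is independent of $G_j$, and its expectation is the standard Gaussian law. By Jensen's inequality, (i), (ii), and (3),
$$\mathbb Ee_\theta\le2k\eta=\varepsilon/128,\qquad\mathbb E\Delta\le2C_1kw_1/\sqrt N\le\varepsilon/16.$$

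Call θ *good* if $e_\theta\le\varepsilon/8$ and $\|S_\theta\|_k\le4$. Each θ fails to be good with probability at most 1/8. So with probability at least 3/4, at least half of Θ is good. With probability at least 3/4, we also have $\Delta\le\varepsilon/4$. Fix matrices for which both events hold.

By (4), the good tensors give points at pairwise distance at least ε/2 in a ball of radius 4 in $\mathbb R^{N^k}$. Comparing volumes gives $|\Theta|/2\le(1+16/\varepsilon)^{N^k}$. □

*Step 1: tensors.* Fix $1\le k\le d$. Write $x=(y_1+\dots+y_k)/\sqrt k$ with independent standard Gaussians $y_l$, and set
$$S_f=\mathbb E[f(x)\,y_1\otimes\dots\otimes y_k].$$
For a polynomial f, integration by parts gives $S_f=k^{-k/2}\,\mathbb E\nabla^kf$, and $\|\mathbb E\nabla^kf\|^2=k!\,\|f^{=k}\|^2$. By continuity in $L^2$,
$$\|S_f\|^2=(k!/k^k)\,\|f^{=k}\|^2\qquad\text{for all }f\in L^2.\tag{5}$$

*Step 2: the hypotheses of Lemma 6.* Fix $\varepsilon'\in(0,1]$, a finite subfamily whose tensors are at pairwise distance at least $\varepsilon'$, and an argument j. Put $\eta=\varepsilon'/(256k)$ and
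$$V_f(y_{-j})=\mathbb E[f(x)y_j\mid y_{-j}]=k^{-1/2}\,\mathbb E[\nabla f(x)\mid y_{-j}].$$
Bessel's inequality gives $\mathbb E|V_f|^2\le1$. The function $S_f(y_{-j})$ is the Hermite component of $V_f$ that has degree exactly one in each $y_l$, $l\ne j$. Define
$$v_{f,j}=\prod_{l\ne j}\frac{O^{(l)}_\eta-O^{(l)}_0}{\eta}\,V_f,$$
where $O^{(l)}$ acts on $y_l$.

This operator annihilates a component of degrees $(d_l)$ if some $d_l=0$, and otherwise multiplies it by $\prod_l\eta^{d_l-1}$. It thus preserves $S_f(y_{-j})$ and multiplies every other component by at most η. This proves (i).

For fixed $y_{-j}$, the vector $v_{f,j}(y_{-j})$ is the integral of $\nabla f$ against a signed measure that does not depend on f. This measure is absolutely continuous, because $y_j$ is integrated out, and its total variation is at most $(2/\eta)^{k-1}$. Moving the maximum over f inside the integral proves (ii) with $w_1=(2/\eta)^{k-1}w$.

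*Step 3: conclusion.* By Lemma 6, a maximal $\varepsilon'$-separated set of tensors $S_f$ has at most $\exp(C_{k,\varepsilon'}w^{2k})$ members. It yields a partition of the tensors into sets of diameter at most $2\varepsilon'$. Intersect these partitions for $k=1,\dots,d$ with a partition of the means $\mathbb Ef\in[-1,1]$ into intervals of length $2\varepsilon'$. By (5), two functions in one cell satisfy
$$\|f^{\le d}-\tilde f^{\le d}\|^2\le4(d+1)e^d\varepsilon'^2.$$
Choose $\varepsilon'$ so that the right side is at most $\varepsilon^2$. □

### A.2 Proof of Corollary 3

Let $f=F\circ g$, where F is $(1/r)$-Lipschitz in the sup norm. Then f is $(1/r)$-Lipschitz. Wherever f and all $g_i$ are differentiable,
$$|\langle\nabla f(x),\xi\rangle|\le r^{-1}\max_i|\langle\nabla g_i(x),\xi\rangle|\qquad\text{for all }\xi.$$
Theorem 2 therefore applies to the $[0,1]$-valued functions of this form, with $w=\max(1,\sqrt{2L}/r)$. We also use the standard bound
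$$\|f-f^{\le d}\|^2\le\mathbb E|\nabla f|^2/d.\tag{6}$$

*Part (a).* For $r=1$ and $d=\lceil9/\varepsilon^2\rceil$, the tail in (6) has norm at most ε/3. Apply Theorem 2 with diameter ε/3.

*Part (b).* An up-set of outputs pulls back under $(\varphi_i)$ to an up-set A of values of Z. Put $s=\zeta/25$, $r=s/\sqrt m$, and
$$f_A=\big(1-\operatorname{dist}_\infty(Z,A)/r\big)_+.$$
If $f_A\ne\mathbf 1_A(Z)$, then $Z\notin A$ and $Z+r\mathbf 1\in A$. By (1), this event has probability at most s, so $\|f_A-\mathbf 1_A(Z)\|^2\le s$.

The gradient of $f_A$ vanishes almost everywhere on $\{f_A\in\{0,1\}\}$. Hence $\mathbb E|\nabla f_A|^2\le s/r^2=m/s$. For $d=\lceil m/s^2\rceil$, (6) gives $\|f_A-f_A^{\le d}\|^2\le s$.

Apply Theorem 2 with diameter $\sqrt s$. Two sets in one cell have indicators at distance at most $5\sqrt s$, so their symmetric difference has probability at most $25s=\zeta$. □

### A.3 Proof of Proposition 4

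We use the Maurey–Pisier inequality (Pisier, 1986). For independent standard Gaussians $x,x'$ and a countable family of locally Lipschitz functions Ψ,
$$\mathbb E\sup_\Psi|\Psi(x)-\Psi(x\cos\theta+x'\sin\theta)|\le\theta\,\mathbb E\sup_\Psi|\langle\nabla\Psi(x),x'\rangle|.\tag{7}$$
It follows by differentiating along the rotation.

Put $r=\zeta/(6\sqrt m)$, $\eta=r\zeta/72$, and $\sigma=\eta/\sqrt{2L}$. Constants below depend only on m and ζ. By shifting $\varphi_i$, assume $\mathbb Eg_i=0$. The Poincaré inequality then gives $\|g_i\|\le1$. We may also assume that each $\varphi_i$ takes values in $\{1,\dots,B\}$. Let $\mathsf W$ be the 1-Wasserstein distance for the sup norm on $\mathbb R^M$.

*Step 1: low degree.* By (7) and Jensen's inequality, $\mathbb E\|g-O_{\cos\sigma}g\|_\infty\le\sigma\sqrt{2L}=\eta$. Let $p=(O_{\cos\sigma}g)^{\le q}$, where
$$q=\lceil2\sigma^{-2}\log(\sqrt M/\eta)\rceil=O(L^2).$$
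Since $\cos\sigma\le e^{-\sigma^2/2}$, the truncation has expected sup norm error at most $\sqrt M(\cos\sigma)^q\le\eta$. Thus $\mathbb E\|g-p\|_\infty\le2\eta$. The Hermite expansion also gives
$$\|p_i\|\le1,\qquad\mathbb E|\nabla p_i|^2\le1,\qquad\mathbb E\|\nabla^2p_i\|^2\le q.$$

*Step 2: few latent variables.* Let $G,G'$ be independent $D\times N$ standard Gaussian matrices, and let z be uniform on the unit sphere of $\mathbb R^N$.

Let H range over the convolutions of sup-norm 1-Lipschitz functions with $N(0,\sigma^2I_M)$. A countable dense subfamily suffices for all suprema. Convolution changes such a function by at most η, and it ensures $|\partial_aH|\le1$ and $|\partial_{ab}H|\le1/\sigma$.

Put $h=H\circ p$ and $\Psi_H(G)=\mathbb E_zh(Gz)$. Then $\mathbb E\Psi_H=\mathbb Eh(x)$, and (7) with $\theta=\pi/2$ gives
$$\mathbb E\sup_H|\Psi_H(G)-\mathbb Eh(x)|\le2\,\mathbb E\sup_H\big|\mathbb E_z\langle\nabla h(Gz),G'z\rangle\big|.\tag{8}$$

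Let $e_1,\dots,e_{N-1}$ be an orthonormal basis of $z^\perp$. For a smooth vector field V, the divergence theorem on the sphere states that
$$(N-1)\,\mathbb E_z\langle V(z),z\rangle=\mathbb E_z\sum_j\langle e_j,\partial_{e_j}V(z)\rangle.$$
With $V(z)=G'^\top\nabla h(Gz)$, this becomes
$$\mathbb E_z\langle\nabla h(Gz),G'z\rangle=\frac1{N-1}\,\mathbb E_z\sum_j\langle G'e_j,\nabla^2h(Gz)\,Ge_j\rangle.$$

For fixed z, the vectors $Gz$, $Ge_j$, and $G'e_j$ are independent standard Gaussians. So for any fixed matrix-valued function Q,
$$\mathbb E\Big|\sum_j\langle G'e_j,Q(Gz)Ge_j\rangle\Big|\le\sqrt{N-1}\;\mathbb E\|Q(x)\|.$$
By the chain rule,
$$\nabla^2h=\sum_{a,b}(\partial_{ab}H)\,\nabla p_a\nabla p_b^\top+\sum_a(\partial_aH)\,\nabla^2p_a.$$
Only the bounded scalar coefficients depend on H. Bounding the terms separately shows that (8) is at most
$$2(M^2/\sigma+M\sqrt q)/\sqrt{N-1}.$$
This is at most η for some $N=O(M^5)$ that does not depend on g.

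By Kantorovich duality, the law of $p(Gz)$ given G is within expected $\mathsf W$-distance $3\eta$ of the law of $p(x)$. Also, $\mathbb E|p(Gz)|^2\le M$. By Markov's inequality, some G has distance at most $9\eta$ and $\mathbb E_z|p(Gz)|^2\le3M$.

*Step 3: a finite description.* The map $z\mapsto p(Gz)$ lies in the $L^2$ ball of radius $\sqrt{3M}$ in a fixed space of polynomial maps on the sphere, of dimension at most $M(N+1)^q$. This ball has an η-net whose size has logarithm $\exp(O(L^3))$. Record a nearest net element. Its law is within $\mathsf W$-distance $12\eta$ of the law of Z.

Let $R=3\sqrt{2L}/\zeta$. Gaussian concentration and Markov's inequality give $P(\|Z\|_\infty>R)\le\zeta/3$. Record also the values of every $\varphi_i$ on $r\mathbb Z\cap[-R,R+r]$. The number of possibilities has logarithm $O(M\sqrt L\log B)$.

*Step 4: laws with the same description are close.* Let μ and μ′ have the same records. Couple their vectors so that $\mathbb E\|Z-Z'\|_\infty\le24\eta$. Except with probability $2\zeta/3$, we have $\|Z-Z'\|_\infty\le r$ and $\|Z\|_\infty\le R$. On this event, with $\bar Z$ the vector Z rounded up to the grid,
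$$\varphi(Z)\le\varphi(\bar Z)=\varphi'(\bar Z)\le\varphi'(Z'+2r\mathbf 1).$$
By (1), every up-set satisfies $\mu(A)\le\mu'(A)+2r\sqrt m+2\zeta/3=\mu'(A)+\zeta$. Exchanging μ and μ′ completes the proof. □

### A.4 Proof of Theorem 1

*Part (a).* Each of $c_0,c_1,U$ is the mean of a variable with range of length at most one. By Hoeffding's inequality, with probability at least $1-\delta/2$, all three empirical values are within τ of their means for all $|\mathcal A|^2+1$ basic rules. The same then holds for every mixture. On this event, any mixture that passes step 4 is feasible. The always-defer rule is also feasible.

*Part (b).* We prove the claim whenever ν is a mixture of two members of $\mathcal G(M,m)$ and $\|\nu-P_X\|_\uparrow\le\zeta$.

Intersect the partitions of Corollary 3(b) for the two components of ν. Each cell contains at most one member of $\mathcal A$, so $\log|\mathcal A|=O(L^d)$ with $C_0=625\cdot16^2$. The stated sample size therefore gives $\tau\le\zeta$. By maximality and (2), every up-set is within $P_X$-distance $3\zeta$ of a member of $\mathcal A$.

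Let ψ be a feasible monotone rule. It is the mixture, over t uniform on (0,1), of the rules $h_{A_t,A'_t}$ with
$$A_t=\{\psi_1>t\},\qquad A'_t=\{1-\psi_0>t\}.$$
Replace each set by a nearest member of $\mathcal A$. This changes each of $c_0,c_1,U$ by at most $6\zeta$. Then mix in the always-defer rule with weight $8\zeta/(\alpha\pi_*)=\varepsilon/2$. Since that rule has $c_y\le-\alpha\pi_*$, the result satisfies
$$c_0,c_1\le-2\zeta,\qquad U\le U(\psi)+6\zeta+\varepsilon/2.$$
On the event of part (a), it passes step 4. Hence
$$U(\hat\psi)\le U(\psi)+6\zeta+\varepsilon/2+2\tau\le U(\psi)+\varepsilon.$$
Take the infimum over ψ.

*Part (c).* Proposition 4 and a grid of mixture weights give a $(\zeta/5)$-net $\mathcal N$, in $\|\cdot\|_\uparrow$, of the two-component mixtures on $\{1,\dots,B\}^M$. It consists of such mixtures and satisfies $\log|\mathcal N|\le\exp(O(L^3))+O(M^2\log B)$.

We use the minimum-distance estimator of Yatracos (1985). For each pair in $\mathcal N$, fix an up-set that attains their distance. Let $\nu\in\mathcal N$ minimize the largest deviation from the unlabeled empirical law on these sets.

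With probability at least $1-\delta/2$, the empirical law is within ζ/5 of $P_X$ on all these sets. Let $\nu^*\in\mathcal N$ be within ζ/5 of $P_X$. Both $\nu^*$ and ν then deviate from the empirical law by at most $2\zeta/5$ on these sets. So $\|\nu-\nu^*\|_\uparrow\le4\zeta/5$ and $\|\nu-P_X\|_\uparrow\le\zeta$. The proof of part (b) applies. □

### A.5 Proof of Theorem 5

*Reduction to prediction.* In each construction, Y is a bit T flipped independently with probability α. Moreover, $P(T=1)\to1/2$, and the indicator of some up-set of outputs equals T with probability $1-o(1)$. For random constructions, these limits hold in probability over the construction.

Flagging on that up-set and accepting elsewhere gives both error rates $\alpha+o(1)$. Deferring a random $o(1)$ fraction makes this rule feasible, so $U^\star_{\rm mon}=o(1)$.

For any feasible rule, let b be the probability that it decides and disagrees with T. It decides and disagrees with Y with probability at most α, so
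$$\alpha(1-U-b)+(1-\alpha)b\le\alpha.$$
Replacing deferral by a fair coin therefore predicts T with error
$$b+U/2\le\frac{U}{2(1-2\alpha)}.\tag{9}$$
For large M, a successful run thus predicts T with error at most $\varepsilon_1=\varepsilon/(1-2\alpha)$. We take $\varepsilon_1\le1/2000$.

*Part (a), the pool.* Let $k=\lfloor m/(2000\varepsilon_1)^2\rfloor\ge4$. The latent vector is $(W,x)$, with $W\in\mathbb R$ and $x=(x_1,\dots,x_k)\in(\mathbb R^s)^k$. Let a range over a $(1/s)$-net of the ball of radius $2\sqrt{sk}$, and let β range over $s^{-1}\mathbb Z\cap[-1,1]$. Define
$$X_{a,\beta}=\mathbf 1\{W/\sqrt m-|x-a|/\sqrt2>\beta\}.$$
This pool satisfies conditions 1 and 2 and has $\exp(O_k(s\log s))$ detectors. After padding with duplicates, we can take s of order $\log M/\log\log M$.

For a $(1/\sqrt2)$-Lipschitz $f:\mathbb R^{sk}\to[-1,1]$, let $T_f$ be the OR of the detectors with $\beta\ge f(a)$. If $W/\sqrt m\le f(x)$, then $T_f=0$. If $W/\sqrt m>f(x)+3/s$ and $|x|\le2\sqrt{sk}$, then $T_f=1$.

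*Part (a), the target.* Draw a standard Gaussian tensor Θ of order k over $\mathbb R^s$, and put
$$H(x)=s^{-k/2}\,\Theta(x_1,\dots,x_k).$$
Call x *regular* if, for every nonempty $S\subseteq[k]$, contracting $s^{-k/2}\Theta$ with $(x_j)_{j\notin S}$ leaves a tensor of norm at most 2. The squared norm has the law of $s^{-k}\chi^2_{s^{|S|}}\prod_{j\notin S}|x_j|^2$, which tends to 1. So x is regular with probability $1-o(1)$.

For regular x and $\sqrt k|h|\le1$, multilinearity gives
$$|H(x+h)-H(x)|\le2\Big(\prod_j(1+|h_j|)-1\Big)\le4\sqrt k|h|.$$
Clip H to $[-0.1,0.1]$ and divide by $6\sqrt k$. The result is $(1/\sqrt2)$-Lipschitz on the regular set, because clipping handles pairs with $\sqrt k|h|>1$. Extend it to a function f on $\mathbb R^{sk}$ with the same Lipschitz constant and bound, and set $T=T_f$. Negating $x_1$ preserves regularity and negates H, so $P(T=1)\to1/2$.

Let $\mathcal E=\{|W|<\sqrt{m/k}/120\}$. Its probability q satisfies $q\ge\sqrt{m/k}/240>8\varepsilon_1$. On $\mathcal E$, apart from an event of probability $o(1)$, we have $T=0$ when $H\ge0.1$ and $T=1$ when $H\le-0.1$.

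*Part (a), information.* Suppose the procedure uses $n\le(\log M)^{k-1}=o(s^k)$ labels, and let $\mathcal D$ be everything it sees. Since $P_X$ does not depend on Θ, we have $I(\Theta;\mathcal D)\le n\log2$.

The coordinates of Θ in any orthonormal basis are independent. Their mutual informations with $\mathcal D$ therefore sum to at most $n\log2$. Average this bound over products of k independent uniformly random orthonormal bases of $\mathbb R^s$. For a fresh x, with
$$\hat H=\Theta(x_1/|x_1|,\dots,x_k/|x_k|),$$
we obtain $I(\hat H;\mathcal D\mid x)\le n/s^k\to0$.

By Pinsker's inequality, the law of $(\mathcal D,W,x,\hat H)$ is within $o(1)$ in total variation of the law in which $\hat H$ is an independent standard normal. Also, $H-\hat H\to0$ in probability.

Let e be the probability, given Θ and $\mathcal D$, that $\mathcal E$ occurs and T is predicted wrongly. Then $e\le q$. Since $P(N(0,1)>0.1)>0.46$, we have $\mathbb Ee\ge0.46q-o(1)$. Success would give $\mathbb Ee\le\varepsilon_1+q/3+o(1)$, which contradicts $q>8\varepsilon_1$. Finally, $k-1\ge cm/\varepsilon^2$ for a suitable $c(\alpha)>0$.

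*Part (b), the pool.* Suppose that along a sequence of values of M, a procedure succeeds at $\varepsilon_1=1/2000$ using N references with $\log N=o(\log^2M)$. Refuting this proves (b) for that accuracy, and hence for every smaller ε.

Put $K=\max(N^3,M)$ and $t=\sqrt{2\log K}=o(\log M)$. Draw hidden types $\sigma\in\{0,1\}^K$ uniformly. A reference has independent standard normal variables $W_0,W_1,\xi_1,\dots,\xi_K$. Call $j\in[K]$ *active* if $W_{\sigma_j}+\xi_j>t$, and put $T=\mathbf 1\{W_0>0\}$. With $\bar W=\max(|W_0|,|W_1|)$, the Gaussian tail bound gives
$$P\big(\max(W_0,W_1)+\xi_j>t\mid W_0,W_1\big)\le K^{-1}e^{t\bar W}.\tag{10}$$
So at most $M^{1/4}$ indices are active with probability $1-o(1)$. Moreover, $\max_{j:\sigma_j=0}\xi_j-t\to0$ in probability. Hence, with probability $1-o(1)$, $T=1$ exactly when some index of type 0 is active.

We encode the indices as in Kautz and Singleton (1964). Take a prime $Q\in[\sqrt M/2,\sqrt M]$ and $\kappa=\lceil\log K/\log Q\rceil=O(\log M)$. Assign to the indices distinct polynomials of degree less than κ over $\mathbb F_Q$, and let $S_j\subset\mathbb F_Q^2$ be their graphs. For $i\in\mathbb F_Q^2$, put
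$$Z_i=\max_{j:\,i\in S_j}(W_{\sigma_j}+\xi_j)/\sqrt2,\qquad X_i=\mathbf 1\{Z_i>t/\sqrt2\}.$$
Any unused detector has $Z_i=W_0$ and a constant output. Each $Z_i$ is 1-Lipschitz. It increases at rate at least 1/2 along the unit vector that raises $W_0$ and $W_1$ equally. The pool therefore lies in $\mathcal G(M,4)\subseteq\mathcal G(M,m)$.

Two graphs share fewer than κ points. So when fewer than $Q/\kappa$ indices are active, j is active exactly when $X_i=1$ for all $i\in S_j$. The monotone function $\bigvee_{j:\sigma_j=0}\bigwedge_{i\in S_j}X_i$ thus equals T with probability $1-o(1)$.

*Part (b), symmetry.* Call j *exposed* if $\max(W_0,W_1)+\xi_j>t$ in some training reference. This event does not depend on σ, and it has probability at most $2Ne^{-t^2/4}\le2K^{-1/6}$. The training data depend on σ only through the exposed indices.

For a fresh reference, (10) shows that some exposed index has $\max(W_0,W_1)+\xi_j>t$ with conditional probability at most $2K^{-1/6}e^{t\bar W}$. This tends to zero for every fixed $\bar W$, so the event has probability $o(1)$.

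Now flip $\sigma_j$ at every unexposed index, and swap $W_0$ and $W_1$ in the fresh reference. This map preserves the joint law and the training data. Outside the event just described, it also preserves the fresh outputs. It flips T whenever $W_0W_1<0$.

Let e be the probability, given σ and the training data, that $W_0W_1<0$ and T is predicted wrongly. Then $e\le1/2$ and $\mathbb Ee\ge1/4-o(1)$. Success would give $\mathbb Ee\le\varepsilon_1+1/6+o(1)$, a contradiction.

*Part (c).* Use the same latent variables with $K=M$, all types equal to 0, and $X_j=\mathbf 1\{W_0+\xi_j>\sqrt{2\log M}\}$. The OR of all detectors equals $T=\mathbf 1\{W_0>0\}$ with probability $1-o(1)$, so $U^\star_{\rm mon}=o(1)$.

Fix the internal randomness of a rule, and list the at most $M^{1-\gamma}$ detectors that it reads when every answer is 0. By (10), one of them fires with conditional probability at most $M^{-\gamma}e^{\bar W\sqrt{2\log M}}$, which tends to zero for every fixed $\bar W$. With probability $1-o(1)$, the rule therefore sees only zeros, so its prediction of T has error $1/2-o(1)$. By (9), $U\ge1-2\alpha-o(1)$. □
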